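# Optimal wavelet estimations for densities and their derivatives with small Fourier-oscillating noises

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed Fourier-oscillating noise, Guo and Liu estimate a compactly supported density and its derivatives at a rate that does not involve the order $\nu$ of the Fourier zeros (J. Inequal. Appl. 2014:236, 2014). We multiply the noise by $\sigma\in(0,1]$ and determine the minimax $L^p$ risk over their Besov balls, jointly in $\sigma$ and the sample size $n$, for $s>1/r$ and $1\le p<\infty$. The upper bound needs only their condition on the noise. The lower bound also assumes that a bounded independent summand of the noise satisfies a reverse inequality. The bounds agree up to constants, except at no more than three values of $p$, where they differ by $\ln n$.

Under these assumptions the exponents of Guo and Liu are optimal for fixed $\sigma$, but $\nu$ enters the rate when $\sigma\to0$. If $r\ge p$ and $\nu>\alpha+1/2$, where $\alpha$ is the decay exponent of the noise, then decreasing the noise can increase the minimax risk by a power of $n$. We also construct an estimator that is adaptive up to logarithmic factors. For $r\ge p$ we show that a logarithmic loss is unavoidable at a certain noise level, even for uniform noise and $L^2$ risk.

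**Keywords:** Besov space; density derivative; Fourier-oscillating noises; minimax lower bound; small noise; wavelet estimation

## 1 Introduction and preliminary

Suppose that we observe independent and identically distributed random variables
$$W_l=X_l+\sigma\delta_l\qquad(l=1,\dots,n),\tag{1}$$
where $X_l$ and $\delta_l$ are independent. The level $\sigma\in(0,1]$ and the law of $\delta$ are known. We wish to estimate the derivative $f_X^{(d)}$, $d\ge0$, of the density of $X$.

Write $f^{ft}(t)=\int f(x)e^{itx}dx$ and $f_\delta^{ft}(t)=Ee^{it\delta}$. Throughout, the noise is Fourier-oscillating:
$$|f_\delta^{ft}(t)|\ge c\,|\sin(t/2)|^\nu(1+|t|)^{-\alpha},\tag{2}$$
with $c>0$, $\alpha\ge0$ and an integer $\nu\ge1$. Thus $2\pi/\sigma$ is the spacing denoted by $\lambda$ in [1, 2]. Let $B^{s+d}_{r,q}(a,b,L)$ consist of the densities supported in $[a,b]$ whose Besov norm is at most $L$, and define
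$$\mathcal R_n(\sigma):=\inf_{\hat f}\ \sup_{f_X\in B^{s+d}_{r,q}(a,b,L)}\big(E\|\hat f-f_X^{(d)}\|_p^p\big)^{1/p}.$$

For fixed $\sigma$, Delaigle and Meister [1] showed that the classical $L^2$ rate for noises without Fourier zeros (see [3]) remains attainable under (2). Guo and Liu [2] obtained the corresponding result for Besov balls, derivatives and $L^p$ risk. With $s':=s-(1/r-1/p)_+$, their bound is $n^{-\mu}$ up to a power of $\ln n$, where
$$\mu:=\min\Big\{\frac{s}{2s+2d+2\alpha+1},\ \frac{s'}{2s+2d+2\alpha+1-2/r}\Big\}.$$
They point out the absence of $\nu$ from the rate, and leave optimality open. However, their inversion formula sums over all the periods that fit into $[a,b]$, so its coefficients grow as $\sigma\to0$. We ask whether a better method could make their bound uniform in $\sigma$. In general none can, and we determine what replaces the bound.

A lower bound requires some converse of (2). We use the following one:
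$$\delta=\delta'+\delta''\ \text{with independent summands},\quad \delta'\ \text{bounded},\quad |f_{\delta'}^{ft}(t)|\le C|\cos(t/4)|^\nu(1+|t|)^{-\alpha}.\tag{3}$$
It holds for every bounded noise that satisfies the reverse of (2) on $|t|\ge\pi$. Examples are given in Remark 4.1. Under (2) and (3), our result for $r\ge p$ and $s>1/r$ reads
$$\mathcal R_n(\sigma)\sim\begin{cases}\big(\sigma^{2\alpha+1-2\nu}/n\big)^{\frac{s}{2s+2d+2\alpha+1}},& n^{-\frac1{2s+2d+2\nu}}\le\sigma\le1,\\[2pt] \sigma^s,& n^{-\frac1{2s+2d+1}}\le\sigma\le n^{-\frac1{2s+2d+2\nu}},\\[2pt] n^{-\frac{s}{2s+2d+1}},&\sigma\le n^{-\frac1{2s+2d+1}}.\end{cases}\tag{4}$$
When $\nu>\alpha+1/2$, the first line increases as the noise shrinks. For $r<p$, there are two further regimes besides the usual dense and sparse ones. Their least favourable perturbations are combs of wavelets spaced in step with the noise.

For a fixed noise, zeros are known to slow down the estimation of densities with heavy tails. This was shown by Hall and Meister [4], Meister [5], Belomestny and Goldenshluger [6], and Goldenshluger and Kim [7]. These papers are the closest to ours in method, and we take two ideas from them. One is to concentrate the spectrum of a perturbation near the zeros. The other is to truncate the inversion series, accepting a bias in return for a smaller variance [6, 7]. Deconvolution with vanishing noise was studied by Fan [8], Delaigle [9], and Durot and Mukherjee [10]. To our knowledge, the effect of zeros on the minimax risk in that setting has not been determined before. The noise-free rates go back to [11].

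Section 2 describes the rate, Section 3 proves the lower bound, and Section 4 attains it. The last section treats adaptation.

We always assume $1\le p<\infty$, $r,q\in[1,\infty]$ and $s>1/r$. We take $L$ so large that the ball contains a $C^\infty$ density $f_0$ of norm less than $L$. Put
$$\bar r:=\min\{r,p\},\qquad\kappa:=1/\bar r-1/p,\qquad T:=1/\sigma,$$
so that $s'=s-\kappa>0$. The constants in $\lesssim$, $\gtrsim$ and $\sim$ never depend on $n\ge3$, $\sigma$, $f_X$ or the resolution level.

### 1.1 Wavelet basis

Fix an integer $K>\max\{s+d,\ d+\alpha+\nu+2\}$. Let $\varphi,\psi\in C^K$ be a Daubechies scaling function and wavelet of sufficiently high order [12]. Then $\varphi^{ft}$ vanishes to order at least $K$ on $2\pi\mathbb Z\setminus\{0\}$, and so does $\psi^{ft}$ on $4\pi\mathbb Z$. All their derivatives are $O((1+|t|)^{-K})$. By Taylor's formula,
$$|\varphi^{ft}(t)|\lesssim\frac{|\sin(t/2)|^K}{(1+|t|)^K}\quad(|t|\ge\pi),\qquad|\psi^{ft}(t)|\lesssim\frac{|\sin(t/4)|^K}{(1+|t|)^K}\quad(t\in\mathbb R).\tag{5}$$

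We align the basis with the noise. Choose $J\ge0$ with $T\le2^J<2T$, put $h_j:=2^{J-j}\sigma\in[2^{-j},2^{1-j})$, and define
$$\psi_{j,k}(x):=h_j^{-1/2}\psi(x/h_j-k).$$
The same notation applies to other functions. The $\varphi_{0,k}$ and the $\psi_{j,k}$, $j\ge0$, form an orthonormal basis. For $j\ge J$, translation by $\sigma$ changes $k$ into $k+2^{j-J}$.

Let $I_j$ be the set of $k$ for which $\operatorname{supp}\psi_{j,k}$ meets $[a,b]$. It consists of at most $C_02^j$ consecutive integers, where we take the constant $C_0$ to be a power of two.

### 1.2 Besov spaces

The following facts come from Proposition 8.3 and Theorem 9.6 in [13]. The constants are uniform in $\sigma$, because our basis is the usual one dilated by a factor in $[1,2)$.

**Lemma 1.1** *If $u=\sum_kc_k\psi_{j,k}$, then*
$$\|u\|_p\sim2^{j(\frac12-\frac1p)}\|c\|_p,\qquad\|u\|_\infty\lesssim2^{\frac j2}\|c\|_\infty,\qquad\|u\|_{B^{s+d}_{r,q}}\sim2^{j(s+d+\frac12-\frac1r)}\|c\|_r.$$
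*If $f_X\in B^{s+d}_{r,q}(a,b,L)$ and $\beta_{j,k}:=\langle f_X^{(d)},\psi_{j,k}\rangle$, then $\|f_X\|_\infty\lesssim1$ and*
$$\|\beta_{j,\cdot}\|_{\bar r}\lesssim R_j:=2^{-j(s+\frac12-\frac1{\bar r})}.$$

For $r>p$, the last bound also uses the Hölder inequality on $I_j$.

By its vanishing moments, $\psi$ is the $d$th derivative of a compactly supported function $\phi$. Hence $|c_k|=h_j^d|\langle u^{(d)},\phi_{j,k}\rangle|$. The Hölder inequality and the bounded overlap of the supports give
$$\|u^{(d)}\|_p\gtrsim2^{j(d+\frac12-\frac1p)}\|c\|_p.\tag{6}$$

## 2 Convergence rate

For real numbers $1\le M\le N$, put $z:=p+\ln(N/M)$ and
$$\Lambda(N,M):=\begin{cases}1,&N<T,\\(N/T)^\alpha\min\{M,T\}^{\nu-\frac12},&N\ge T.\end{cases}$$
Define
$$H(N,M):=N^{-s}(N/M)^\kappa,\qquad V(N,M):=N^{d+\frac12}(M/N)^{\frac1p}\Lambda(N,M)\sqrt{z/n}.$$
Here $H$ will be the loss caused by $M$ wavelets of frequency $N$ that exhaust the Besov norm, and $V$ the stochastic error of estimating them. For fixed $N$, both are continuous in $M$, with $H$ nonincreasing and $V$ strictly increasing. The constant $p$ in $z$ ensures the last property.

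Call $(N,M)$ *admissible* if $V\ge H$, that is, if
$$N^{2s+2d+1}(M/N)^{2/\bar r}\Lambda(N,M)^2\,z\ge n.\tag{7}$$
The rate of this paper is
$$\Phi_n(\sigma):=\sup\{H(N,M):(N,M)\text{ is admissible}\}.$$
Let $\Psi_n(\sigma)$ be defined in the same way with $z$ replaced by $1$, for any real $n\ge1$.

**Lemma 2.1** *One has $\Psi_n\le\Phi_n\lesssim\Psi_{n/\ln n}$. If $r\ge p$, then $\Phi_n$ and $\Psi_n$ both have the order of the right-hand side of (4).*

*If $r<p$, put $\gamma:=2s+2d+1-2/r$, $\sigma_1:=n^{-1/(2s+2d+2\nu)}$ and $\sigma_2:=n^{-1/\gamma}$. Then*
$$\Psi_n(\sigma)\sim\begin{cases}\Big(\dfrac{\sigma^{2\alpha+1-2\nu}}n\Big)^{\frac s{2s+2d+2\alpha+1}}+\sigma^\kappa\Big(\dfrac{\sigma^{2\alpha+1-2\nu-2/r}}n\Big)^{\frac{s'}{\gamma+2\alpha}}+\Big(\dfrac{\sigma^{2\alpha}}n\Big)^{\frac{s'}{\gamma+2\alpha}},&\sigma\ge\sigma_1,\\[8pt] n^{-\frac s{2s+2d+1}}+\sigma^{s'}(n\sigma^\gamma)^{-\frac\kappa{2\nu-1+2/r}}+\Big(\dfrac{\sigma^{2\alpha}}n\Big)^{\frac{s'}{\gamma+2\alpha}},&\sigma_2\le\sigma\le\sigma_1,\\[8pt] n^{-\frac s{2s+2d+1}}+n^{-\frac{s'}\gamma},&\sigma\le\sigma_2.\end{cases}\tag{8}$$

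*Proof* If $r\ge p$, then $H=N^{-s}$, so one may take $M=N$. The smallest $N$ satisfying (7) gives (4).

Let $r<p$ and $z=1$. One has to maximize $H=N^{-s'}M^{-\kappa}$, whose logarithm is linear in $(\ln N,\ln M)$. With $\Lambda$ replaced by $1$, the maximum would be $\max\{n^{-s/(2s+2d+1)},n^{-s'/\gamma}\}$. This number is at most $\Psi_n$, because $\Lambda\ge1$, and it bounds the contribution of $N<T$.

For $N\ge T$, condition (7) becomes
$$N^{\gamma+2\alpha}\sigma^{2\alpha}M^{2/r}\min\{M,T\}^{2\nu-1}\ge n.$$
Together with $1\le M\le N$, this defines a convex polygonal region in the logarithmic variables, and the maximum is attained at a vertex.

- If $\sigma\ge\sigma_1$, no pair with $N<T$ is admissible. The vertices have $M=N$, $M=T$ and $M=1$, and give the three terms of the first line.
- If $\sigma_2\le\sigma\le\sigma_1$, the relevant vertices are $N=T$, $M=(n\sigma^\gamma)^{1/(2\nu-1+2/r)}$, and the one with $M=1$. The value at the latter is at least $n^{-s'/\gamma}$.
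- If $\sigma\le\sigma_2$, then $H\le\sigma^{s'}\le n^{-s'/\gamma}$ for $N\ge T$.

This proves (8). Since $\gamma>1$, one obtains for every $r$
$$n^{-1/2}+(\ln n/n)^{s'}\lesssim\Psi_n.\tag{9}$$

Finally, $z\ge1$ gives $\Psi_n\le\Phi_n$. Pairs with $N\le n$ have $z\lesssim\ln n$, and pairs with $N>n$ have $H\le n^{-s'}$. Multiplying $n$ by a constant does not change the order of $\Psi_n$, so $\Phi_n\lesssim\Psi_{n/\ln n}$. □

We call $p$ *critical* if $r<p$ and
$$\kappa\big(s+d+\tfrac12+\alpha'+\nu'\big)=s\big(\tfrac1r+\nu'\big)\quad\text{for some }(\alpha',\nu')\in\big\{(0,0),\ (\alpha,0),\ (\alpha,\nu-\tfrac12)\big\}.\tag{10}$$
When the other parameters are fixed, at most three values of $p$ are critical. The first pair gives the noise-free elbow, and the second gives the elbow in [2].

**Lemma 2.2** *Let $\rho(N):=\max_{1\le M\le N}\min\{H(N,M),V(N,M)\}$. Then $\rho(N)\le\Phi_n$. If $p$ is not critical, then $\sum_{j\ge0}\rho(2^j)\lesssim\Phi_n$. The same statements hold with $z$ replaced by $1$ and $\Phi_n$ by $\Psi_n$.*

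*Proof* For an admissible pair, $\min\{H,V\}=H\le\Phi_n$. From any other pair, move along $(tN,tM)$, $t\ge1$. Then $H$ decreases continuously, while $V$ increases and is right-continuous. At the first admissible point, $H$ is therefore at least the initial value of $V$. Hence $\rho\le\Phi_n$.

If $r\ge p$, then $\rho(N)=\min\{N^{-s},V(N,N)\}$, and $V(N,N)/\sqrt N$ is nondecreasing. The sum is bounded by two geometric series.

Let $r<p$, and put $x=\ln N$ and $y=\ln(N/M)$. The ratio $V/H$ increases with $N$, both for fixed $M$ and along $M=N$. So the $x$-axis splits into at most seven intervals, on each of which one of the following holds.

- The maximum is $V(N,N)$, and $\ln\rho$ has slope at least $1/2$.
- The maximum is $H(N,1)$, and $\ln\rho$ has slope $-s'$.
- The maximum occurs where $V=H$, within one of the regions $N<T$, $T\le M$, or $M<T\le N$.

In the last case $\ln\Lambda=\alpha'x+\nu'(x-y)+\text{const}$, with the corresponding pair from (10). Differentiating $V=H$ gives
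$$\frac{dy}{dx}=\frac{s+d+\frac12+\alpha'+\nu'}{\frac1r+\nu'-\frac1{2(p+y)}},\qquad\frac{d\ln\rho}{dx}=-s+\kappa\frac{dy}{dx}.$$
The first derivative is bounded below by a positive constant. The second has a nonzero limit as $y\to\infty$, since $p$ is not critical. Outside an initial part of bounded length, the slope of $\ln\rho$ thus has a fixed sign and stays away from zero.

Each interval therefore contributes $O(\sup\rho)$ to the sum. When $z=1$, the term $\frac1{2(p+y)}$ is absent and the argument is the same. □

## 3 Lower bound

Let $P_f$ be the law of $W_1$ when $f_X=f$. We first construct perturbations that the noise nearly erases.

**Lemma 3.1** *Assume (3). Let $1\le M\le N$, with $M=N$ if $r>p$. There are integers $S\ge1$ and $Q\ge64e^z$, and functions $u_\omega$, $\omega\in\{1,\dots,Q\}^S$, with the following properties. Here $0<\eta\le\eta_0$ for a constant $\eta_0$.*

(i) *$f_\omega:=f_0+\eta u_\omega$ belongs to $B^{s+d}_{r,q}(a,b,L)$.*

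(ii) *$\|u_\omega^{(d)}\|_p\gtrsim H(N,M)$. The same bound holds for $\|u_\omega^{(d)}-u_{\omega'}^{(d)}\|_p$ if $\omega$ and $\omega'$ differ in more than $S/2$ places.*

(iii) *$\chi^2(P_{f_\omega},P_{f_0})\lesssim\eta^2S\,N^{-(2s+2d+1)}(N/M)^{2/\bar r}\Lambda(N,M)^{-2}$.*

*Moreover, $S\lesssim1$ if $N=M=T$.*

*Proof* Choose a closed interval $\Omega$ such that $f_0$ is bounded away from zero on the concentric interval of triple length. Let $x\in\Omega$ and let $\zeta$ belong to the support of $\delta'$. Since $\sigma\le1$,
$$Ef_0(x+\sigma\zeta-\sigma\delta')\gtrsim P\{|\delta'-\zeta|\le|\Omega|\}\gtrsim1.$$
The last bound is uniform in $\zeta$ by compactness of the support.

Thus, if $u$ is supported in $\Omega$, the density of $X+\sigma\delta'$ under $f_0$ is bounded below wherever $Eu(\cdot-\sigma\delta')$ is nonzero. Adding $\sigma\delta''$ cannot increase the $\chi^2$ divergence. So whenever $f_0+u$ is a density,
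$$\chi^2(P_{f_0+u},P_{f_0})\lesssim\int|u^{ft}(t)|^2|f_{\delta'}^{ft}(\sigma t)|^2dt.\tag{11}$$

Choose $j$ with $C_1N\le2^j<2C_1N$, where $C_1\ge4$ is a large constant. At least $c_12^j$ consecutive indices $k$ satisfy $\operatorname{supp}\psi_{j,k}\subset\Omega$, where $c_1:=\min\{1,|\Omega|/4\}$.

If $N<T$, put $m:=1$ and call each of these wavelets a comb. If $N\ge T$, then $j\ge J+1$. In this case put
$$m:=\max\{1,\lfloor c_1\min\{M,T\}\rfloor\},\qquad w(x):=(4x(1-x))_+^{\nu+1},\qquad w_i:=w\Big(\frac i{m+1}\Big),$$
and call a comb any function
$$\sum_{i=1}^m(-1)^iw_i\,\psi_{j,\,k+i2^{j-J-1}}$$
whose terms are supported in $\Omega$. Its teeth are $\sigma/2$ apart. Since $w\in C^\nu(\mathbb R)$, the weights and their $\nu$th differences satisfy
$$\sum_iw_i^p\gtrsim m,\qquad\sum_{i\in\mathbb Z}|\Delta^\nu w_i|^2\lesssim m^{1-2\nu}.\tag{12}$$

If $m\ge2$, then $m2^{j-J-1}\le c_12^j$, and any block of $m2^{j-J-1}$ consecutive indices splits into index sets of combs. In all cases, there are therefore at least $c_12^j/(2m)$ combs with disjoint index sets.

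Put $S:=\lceil M/m\rceil$. Then $M\le Sm\le2M$, and $S\lesssim1$ when $N=M=T$. Form $S$ disjoint groups, each of $Q:=\lfloor c_1C_1N/(4M)\rfloor$ of these combs. Fix $C_1$ so large that $Q\ge64e^pN/M=64e^z$. Let $u_\omega$ be the sum over $l\le S$ of the $\omega_l$th comb in group $l$, multiplied by
$$A:=N^{-(s+d+\frac12)}(N/M)^{1/\bar r}.$$

Clearly $\int u_\omega=0$. Lemma 1.1 and $s>1/r$ show that $\|u_\omega\|_{B^{s+d}_{r,q}}\lesssim1$ and $\|u_\omega\|_\infty\lesssim1$. This proves (i). By (6) and (12), both norms in (ii) are at least a constant times
$$N^{d+\frac12-\frac1p}AM^{\frac1p}=H(N,M).$$

If $N<T$, (iii) follows from (11) and $\|u_\omega\|_2^2=A^2S$. Let $N\ge T$, and define $\tilde u=\sum_k\tilde c_k\psi_{j,k}$ by
$$\tilde u^{ft}(t)=(1+e^{i\sigma t/2})^\nu u_\omega^{ft}(t).$$
On each comb, this operation replaces $(-1)^iw_i$ by $(-1)^i\Delta^\nu w_i$. Each index receives contributions from at most $\nu+1$ combs, so $\|\tilde c\|_2^2\lesssim A^2Sm^{1-2\nu}$.

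By (5), the function $\sum_{l\in\mathbb Z}|\psi^{ft}(t+2\pi l)|^2|t+2\pi l|^{-2\alpha}$ is bounded. Using (3), periodization and the Parseval identity, one obtains
$$\int|u_\omega^{ft}(t)|^2|f_{\delta'}^{ft}(\sigma t)|^2dt\lesssim\int|\tilde u^{ft}(t)|^2|\sigma t|^{-2\alpha}dt\lesssim(\sigma N)^{-2\alpha}\|\tilde c\|_2^2\lesssim A^2S\Lambda^{-2}.$$
Together with (11), this gives (iii). □

**Theorem 3.1** *Assume (3), and let $1\le p<\infty$, $r,q\in[1,\infty]$ and $s>1/r$. Then $\mathcal R_n(\sigma)\gtrsim\Phi_n(\sigma)$, uniformly in $0<\sigma\le1$.*

*Proof* Let $(N,M)$ be admissible. If $r>p$, replace $M$ by $N$; this keeps the pair admissible and does not change $H$. Apply Lemma 3.1.

A Hamming ball of radius $S/2$ in $\{1,\dots,Q\}^S$ has at most $2^SQ^{S/2}$ elements. Hence a maximal set $\mathcal C$ of words with mutual distances greater than $S/2$ satisfies
$$|\mathcal C|\ge(Q/4)^{S/2}\ge4e^{Sz/2}.$$
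By (iii) and (7), the Kullback divergence of $P_{f_\omega}^{\otimes n}$ from $P_{f_0}^{\otimes n}$ is at most $n\chi^2\lesssim\eta^2Sz$. For a small constant $\eta$, this is at most $\frac14\ln|\mathcal C|$.

Fano's inequality [14] shows that every rule for identifying $\omega\in\mathcal C$ has maximal error probability at least
$$1-\frac{\frac14\ln|\mathcal C|+\ln2}{\ln|\mathcal C|}\ge\frac14.$$
Apply this to the rule that selects the $f_\omega^{(d)}$ nearest to a given estimator. Then (ii) yields $\mathcal R_n(\sigma)\gtrsim H(N,M)$. It remains to take the supremum over admissible pairs. □

## 4 Nonadaptive wavelet estimation

Only (2) is needed for the upper bounds. For the real test functions $v$ used below, define
$$\mathcal Kv(y):=\frac{(-1)^d}{2\pi}\int e^{-ity}\frac{(v^{(d)})^{ft}(t)}{f_\delta^{ft}(-\sigma t)}dt,\qquad\hat\theta(v):=\frac1n\sum_{l=1}^n\mathcal Kv(W_l).$$
The proof of Lemma 4.1 shows that the integral converges absolutely. By Fubini's theorem, $E\hat\theta(v)=\langle f_X^{(d)},v\rangle$.

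Put $\hat\alpha_{0,k}:=\hat\theta(\varphi_{0,k})$ and $\hat\beta_{j,k,m}:=\hat\theta(v_{j,k,m})$, where $m\ge1$ is an integer and $v_{j,k,m}$ is defined as follows. For $j<J$, the zeros of the wavelet cancel those of the noise, and we take $v_{j,k,m}:=\psi_{j,k}$. For $j\ge J$, we average differences with long steps:
$$v_{j,k,m}(x):=\frac1m\sum_{l=m}^{2m-1}\sum_{i=0}^\nu(-1)^i\binom\nu i\psi_{j,k}(x-il\sigma).$$

Write $\hat\beta_{j,k,m}=\beta_{j,k}+b_{j,k,m}+\xi_{j,k,m}$ with $E\xi_{j,k,m}=0$. The bias $b_{j,k,m}$ vanishes for $j<J$. For $j\ge J$,
$$b_{j,k,m}=\sum_{i=1}^\nu(-1)^i\binom\nu i\frac1m\sum_{l=m}^{2m-1}\beta_{j,\,k+il2^{j-J}}.\tag{13}$$
Let $m_*:=C_02^J\sim T$. The Minkowski and Hölder inequalities and the size of $I_j$ give, respectively,
$$\|b_{j,\cdot,m}\|_{\bar r}\lesssim R_j,\qquad\|b_{j,\cdot,m}\|_\infty\lesssim m^{-1/\bar r}R_j,\qquad b_{j,k,m_*}=0\quad(k\in I_j).\tag{14}$$
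Thus $m=m_*$ gives unbiased coefficients, as in [2]. When the coefficients are sparse, a much smaller $m$ already makes the bias harmless.

Let $j_1$ be the largest integer with $2^{j_1}\le n/\ln n$. Put
$$\varepsilon_{j,m}:=\begin{cases}n^{-1/2}2^{jd},&j<J,\\ n^{-1/2}2^{jd}2^{(j-J)\alpha}m^{\nu-\frac12},&j\ge J.\end{cases}$$

**Lemma 4.1** *Assume (2) and $f_X\in B^{s+d}_{r,q}(a,b,L)$. There is $c_0>0$ such that, for $0\le j\le j_1$, $1\le z\le p+\ln n$ and $x\ge1$,*
$$P\{|\xi_{j,k,m}|>x\,\varepsilon_{j,m}\sqrt z\}\le2e^{-c_0xz}.$$
*The same bound holds for $\hat\alpha_{0,k}-E\hat\alpha_{0,k}$, with $n^{-1/2}$ in place of $\varepsilon_{j,m}$.*

*Proof* One first shows that each test function $v$ of level $j$ satisfies, almost everywhere,
$$\frac{|(v^{(d)})^{ft}(t/h_j)|}{|f_\delta^{ft}(2^{j-J}t)|}\lesssim h_j^{\frac12-d}\frac{G(t)}{(1+|t|)^2},\tag{15}$$
where $G$ is $2\pi$-periodic and $\|G\|_{L^2(0,2\pi)}\lesssim\sqrt n\,2^{-jd}\varepsilon$. Here $\varepsilon$ stands for $\varepsilon_{j,m}$, or for $n^{-1/2}$ when $v=\varphi_{0,k}$.

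Let $j<J$. By (2) and continuity at zero, $|f_\delta^{ft}|\gtrsim1$ on $[-\pi,\pi]$. This settles $|t|\le2^{J-j}\pi$. For larger $|t|$, use $|\sin lx|\le l|\sin x|$ with $l=2^{J-j-1}$ to find
$$|f_\delta^{ft}(2^{j-J}t)|\gtrsim|\sin(t/4)|^\nu(1+|t|)^{-\alpha-\nu}.$$
By (5), inequality (15) holds with $G=1$. The argument for $\varphi_{0,k}$ is the same, with $l=2^J$ and $\sin(t/2)$.

Let $j\ge J$. Then (2) and (5) give (15) with $G(t)=2^{(j-J)\alpha}F_m(2^{j-J}t)$, where
$$F_m(t):=\frac1m\sum_{l=m}^{2m-1}\Big|\frac{\sin(lt/2)}{\sin(t/2)}\Big|^\nu.$$
On $[-\pi,\pi]$ one has $F_m(t)\lesssim\min\{m,|t|^{-1}\}^\nu$, so $\int_{-\pi}^\pi F_m^2\lesssim m^{2\nu-1}$. Since $2^{j-J}$ is an integer, $G$ has the required properties.

From (15), the Plancherel identity and the Cauchy–Schwarz inequality,
$$\|\mathcal Kv\|_2\lesssim\sqrt n\,\varepsilon,\qquad\|\mathcal Kv\|_\infty\lesssim\sqrt{n2^j}\,\varepsilon.$$
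Also $\|f_W\|_\infty\le\|f_X\|_\infty\lesssim1$ for every $\sigma$. Bernstein's inequality bounds the probability in question by
$$2\exp\Big(-\frac{c'x^2z}{1+x\sqrt{2^jz/n}}\Big).$$
The conclusion follows because $2^jz\lesssim n$. □

We now define the estimator. For $0\le j\le j_1$, put $N=2^j$. If $V(N,1)\ge H(N,1)$, set $\tilde\beta_{j,k}:=0$. Otherwise, let $M$ be the largest number in $[1,N]$ with $V(N,M)\le H(N,M)$. Take $m:=\lceil M\rceil$ if $M<T$, and $m:=m_*$ if $M\ge T$. With $z=p+\ln(N/M)$ and $\tau:=\max\{1,2/c_0\}$, set
$$A_j:=\varepsilon_{j,m}\sqrt z,\qquad\tilde\beta_{j,k}:=\hat\beta_{j,k,m}\,I\{|\hat\beta_{j,k,m}|>2\tau A_j\}.$$
Thresholds of order $\sqrt{\ln(N/M)}$ are those of Donoho and Johnstone [15]. Finally, let
$$\hat f_{n,d}:=\sum_k\hat\alpha_{0,k}\varphi_{0,k}+\sum_{j=0}^{j_1}\sum_{k\in I_j}\tilde\beta_{j,k}\psi_{j,k},\tag{16}$$
where the first sum runs over the $O(1)$ indices for which $\operatorname{supp}\varphi_{0,k}$ meets $[a,b]$.

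**Theorem 4.1** *Assume (2), and let $1\le p<\infty$, $r,q\in[1,\infty]$ and $s>1/r$. If $p$ is not critical, then, uniformly in $0<\sigma\le1$,*
$$\sup_{f_X\in B^{s+d}_{r,q}(a,b,L)}\big(E\|\hat f_{n,d}-f_X^{(d)}\|_p^p\big)^{1/p}\lesssim\Phi_n(\sigma).$$
*For critical $p$, the bound holds with an additional factor $\ln n$. In particular, if (3) also holds and $p$ is not critical, then $\mathcal R_n(\sigma)\sim\Phi_n(\sigma)$.*

*Proof* By Lemmas 4.1 and 1.1, the scaling coefficients contribute $O(n^{-1/2})$, and the levels $j>j_1$ contribute $O(2^{-j_1s'})$. Both are $O(\Phi_n)$ by (9). In view of the Minkowski inequality, Lemma 2.2 and $j_1\lesssim\ln n$, it suffices to prove
$$N^{\frac12-\frac1p}\Big(\sum_{k\in I_j}E|\tilde\beta_{j,k}-\beta_{j,k}|^p\Big)^{1/p}\lesssim\rho(N)\qquad(N=2^j,\ j\le j_1).\tag{17}$$

If $V(N,1)\ge H(N,1)$, the left side is at most a constant times $N^{\frac12-\frac1p}R_j=N^{-s'}=\rho(N)$.

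In the remaining case,
$$\rho(N)=V(N,M)\sim N^{\frac12-\frac1p}M^{\frac1p}A_j,$$
so one has to bound the sum in (17) by $O(MA_j^p)$. Omit the indices and put $\theta=\beta+b$. Considering $|\xi|\le\tau A_j$ and $|\xi|>\tau A_j$ separately gives
$$|\tilde\beta-\beta|\le|b|+3\min\{|\theta|,\tau A_j\}+3|\xi|I\{|\xi|>\tau A_j\}.\tag{18}$$

For $x\ge\tau$, one has $e^{-c_0xz}\le e^{-z}e^{-c_0x/2}$. Integrating the bound of Lemma 4.1 shows that the last term of (18) contributes at most a constant times
$$|I_j|A_j^pe^{-z}\lesssim MA_j^p.$$

If $M=N$, then $b=0$, and the middle term contributes $O(NA_j^p)$.

If $M<N$, then $V(N,M)=H(N,M)$, which means that $A_j\sim M^{-1/\bar r}R_j$. By (14), $|b|\lesssim A_j$, and both $b$ and $\theta$ have $l_{\bar r}$ norm $O(R_j)$. The first two terms of (18) therefore contribute at most a constant times
$$R_j^{\bar r}A_j^{p-\bar r}\sim MA_j^p.$$
This proves (17). □

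Formula (4) now follows from Lemma 2.1. We can also identify the worst noise level.

**Corollary 4.1** *Assume (2) and (3). Up to powers of $\ln n$, the risk $\mathcal R_n(\sigma)$ has order $n^{-\mu}$ for each fixed $\sigma$, whereas $\sup_{0<\sigma\le1}\mathcal R_n(\sigma)$ has order*
$$n^{-\min\{\mu,\ s/(2s+2d+2\nu)\}}.$$
*For $r\ge p$, both statements hold up to constants. In that case the rate $n^{-\mu}$ is attainable uniformly in $\sigma$ if and only if $\nu\le\alpha+1/2$.*

*Proof* For fixed $\sigma$, (4) and (8) show that $\Psi_n(\sigma)$ has order $n^{-\mu}$. Each term in these formulas is a power of $\sigma$, and so is largest at an endpoint of its range. All endpoint values are $O(n^{-\mu}+\sigma_1^s)$, where $\sigma_1=n^{-1/(2s+2d+2\nu)}$. The value $\sigma_1^s$ occurs at $\sigma=\sigma_1$. Now apply Theorems 3.1 and 4.1 and Lemma 2.1. □

**Remark 4.1** A sum of $\nu$ independent uniform variables on $[0,1]$ satisfies (2) and (3) with $\alpha=\nu$.

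Next, add to one uniform variable one half of an independent $\mathrm{Bin}(\nu-1,\frac12)$ variable. Then
$$|f_\delta^{ft}(t)|=|\cos(t/4)|^\nu\,\Big|\frac{\sin(t/4)}{t/4}\Big|,$$
so both conditions hold with $\alpha=1$. For $\nu=2$, this noise is a three-bin histogram with heights $\frac12,1,\frac12$. Take $d=0$ and $s=p=r=2$. The minimax mean integrated squared error has order $n^{-4/7}$ at $\sigma=1$. It rises to $n^{-1/2}$ at $\sigma=n^{-1/8}$, and falls to $n^{-4/5}$ for $\sigma\le n^{-1/5}$.

Adding an independent Laplace variable to any of these noises preserves (2) and (3), with $\alpha$ increased by $2$. Indeed, a Laplace variable is a difference of two independent exponential variables. Each of these is the sum of its independent integer and fractional parts, and the fractional part has characteristic function $O(1/|t|)$.

**Remark 4.2** Let $r<p$ and $\sigma\ge\sigma_1$, and put $\vartheta:=\kappa(\gamma+2\alpha)/(2s')$. Comparing the vertices in the proof of Lemma 2.1 shows which term in the first line of (8) is largest. It is the first for $\vartheta\le1/r$, the second for $1/r\le\vartheta\le1/r+\nu-1/2$, and the third for larger $\vartheta$. Thus the sparse zone $\vartheta\ge1/r$ of [2] splits in two as $\sigma\to0$. In the new part, the hardest perturbation is a comb with about $1/\sigma$ teeth.

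## 5 Adaptive estimation

The estimator (16) depends on $s$ and $r$. To remove this dependence, we select $m$ separately for each coefficient. We use Lepski's method [16], in the form of intersecting intervals due to Goldenshluger and Nemirovski [17]. A truncation parameter is also selected from the data in [7].

For $m\in\{1,2,4,\dots,m_*\}$, put $A_{j,m}:=\varepsilon_{j,m}\sqrt{\ln n}$ and
$$D_{j,k,m}:=\big[\hat\beta_{j,k,m}-2\tau A_{j,m},\ \hat\beta_{j,k,m}+2\tau A_{j,m}\big].$$
Take the smallest $m$ for which $\bigcap_{m'\ge m}D_{j,k,m'}$ is nonempty, and let $\tilde\beta_{j,k}$ be the point of this intersection nearest to zero. For $j<J$ the intervals coincide, and the rule is soft thresholding.

Let $\hat f^{\,ad}_{n,d}$ be given by (16) with these coefficients. Once the wavelet and $\tau$ are fixed, it does not depend on $s$, $r$, $q$ or $L$.

**Theorem 5.1** *Assume (2), and let $1<p<\infty$ be noncritical, $r,q\in[1,\infty]$ and $1/r<s<K-d$. For each fixed $\tau\ge\tau_0$, uniformly in $0<\sigma\le1$,*
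$$\sup_{f_X\in B^{s+d}_{r,q}(a,b,L)}\big(E\|\hat f^{\,ad}_{n,d}-f_X^{(d)}\|_p^p\big)^{1/p}\lesssim\Psi_{n/\ln n}(\sigma).$$
*The constant $\tau_0$ depends on $s,r,q,L$ only through a bound for $\|f_X\|_\infty$. If $p=1$ or $p$ is critical, the result holds with an additional factor $\ln n$.*

*Proof* The scaling coefficients and the levels $j>j_1$ are treated as before. Let $\mathcal E$ be the event that $|\xi_{j,k,m}|\le\tau A_{j,m}$ for all the coefficients used. There are $O(n)$ distinct ones, so $P(\mathcal E^c)\lesssim n^{1-c_0\tau}$ by Lemma 4.1. Since $\tilde\beta_{j,k}\in D_{j,k,m_*}$, one always has
$$|\tilde\beta_{j,k}-\beta_{j,k}|\le|\xi_{j,k,m_*}|+2\tau A_{j,m_*}.$$
Here $A_{j,m_*}\lesssim n^{d+\alpha+\nu}$. By the Cauchy–Schwarz inequality and Lemma 4.1, the event $\mathcal E^c$ contributes $O(n^{-1/2})$ to the risk if $\tau_0$ is large.

Now work on $\mathcal E$ and fix $j$. Let $m_0$ be the smallest dyadic index such that $|b_{j,k,m}|\le\tau A_{j,m}$ for all $k\in I_j$ and all dyadic $m\in[m_0,m_*]$. It exists by (14). All intervals with $m\ge m_0$ contain $\beta_{j,k}$, so
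$$|\tilde\beta_{j,k}-\beta_{j,k}|\le4\tau A_{j,m_0}.$$

If $\tilde\beta_{j,k}\neq0$, it is the point nearest to zero of one of the intervals $D_{j,k,m}$. That interval contains $\beta_{j,k}+b_{j,k,m}$. Consequently,
$$|\tilde\beta_{j,k}-\beta_{j,k}|\lesssim\min\{A_{j,m_0},\beta^*_k\},\qquad\beta_k^*:=|\beta_{j,k}|+\max_m|b_{j,k,m}|.\tag{19}$$

For $j<J$, $\beta_k^*=|\beta_{j,k}|$. For $j\ge J$, (13) bounds $\beta^*$ by a constant times the Hardy–Littlewood maximal function of $\beta_{j,\cdot}$ along each residue class modulo $2^{j-J}$. Hence, for every $A>0$,
$$\sum_k\min\{A,\beta_k^*\}^p\lesssim R_j^{\bar r}A^{p-\bar r}.\tag{20}$$
For $\bar r<p$, this follows by integrating the weak-type bound $\#\{k:\beta^*_k>x\}\lesssim(R_j/x)^{\bar r}$. For $\bar r=p>1$, it follows from the strong-type bound. For $p=1$, summing (14) over the $O(\ln n)$ relevant values of $m$ gives (20) with an extra factor $\ln n$.

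Define $V$, $\rho$ and $M$ as in Sections 2 and 4, with $z$ replaced by $1$ and $n$ by $n/\ln n$. We check (17) on $\mathcal E$. If $V(N,1)\ge H(N,1)$, use $\beta_k^*\lesssim R_j$ and apply (20) with $A\sim R_j$.

Otherwise, define $A$ by $V(N,M)=N^{\frac12-\frac1p}M^{\frac1p}A$. We claim that $A_{j,m_0}\lesssim A$. This is immediate if $j<J$ or $M\ge T$. If $M<T\le N$, then $A\sim M^{-1/\bar r}R_j$. For $m\ge M$, (14) gives $|b_{j,k,m}|\lesssim A$, while $A_{j,m}\sim A(m/M)^{\nu-1/2}$. Thus $m_0\lesssim M$, which proves the claim.

It follows from (19) that
$$\sum_{k\in I_j}|\tilde\beta_{j,k}-\beta_{j,k}|^p\lesssim MA^p.$$
Here one counts the terms if $M=N$, and uses (20) with $A\sim M^{-1/\bar r}R_j$ if $M<N$. So (17) holds on $\mathcal E$, with the extra factor when $p=1$. Lemma 2.2 completes the proof, since $p=1$ is never critical. □

Logarithmic losses in adaptation are usually associated with pointwise risk. Here they occur for $L^p$ risk too, because a bounded number of combs can carry the entire loss. The argument below is the two-point method of Lepski [16] and Brown and Low [18].

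**Theorem 5.2** *Assume (2) and (3). Let $r\ge p$, $s>1/r$ and $\sigma=\sigma_n:=(\ln n/n)^{1/(2s+2d+2\nu)}$. Then*
$$\mathcal R_n(\sigma_n)\sim\sigma_n^s(\ln n)^{-\frac s{2s+2d+2\alpha+1}}.\tag{21}$$
*Let $s_1>s$, and choose $L_1$ larger than the $B^{s_1+d}_{r,q}$ norm of $f_0$. If estimators $\hat f_n$ attain the minimax rate over $B^{s_1+d}_{r,q}(a,b,L_1)$ at the levels $\sigma_n$, even only up to a power of $\ln n$, then for large $n$*
$$\sup_{f_X\in B^{s+d}_{r,q}(a,b,L)}\big(E\|\hat f_n-f_X^{(d)}\|_p^p\big)^{1/p}\gtrsim\sigma_n^s.$$

*Proof* Relation (21) is the first line of (4). By the same formula, the minimax risk over the smoother ball is $O(\sigma_n^{s_1}+n^{-s_1/(2s_1+2d+1)})$. Hence the risk of $\hat f_n$ at $f_0$ is $O(n^{-\epsilon}\sigma_n^s)$ for some $\epsilon>0$.

Apply Lemma 3.1 with $N=M=T$, and let $f_1$ be any one of the $f_\omega$. Since $S\lesssim1$,
$$\Delta_n:=\|f_1^{(d)}-f_0^{(d)}\|_p\gtrsim\eta\sigma_n^s,\qquad\chi^2(P_{f_1},P_{f_0})\lesssim\eta^2\sigma_n^{2s+2d+2\nu}=\eta^2\frac{\ln n}n.$$
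Fix $\eta$ so small that $(1+\chi^2)^n\le n^{\epsilon/2}$.

By Markov's inequality, the event $\{\|\hat f_n-f_0^{(d)}\|_p\ge\Delta_n/2\}$ has probability $O(n^{-\epsilon})$ under $f_0$. By the Cauchy–Schwarz inequality, its probability under $f_1$ is $O(n^{-\epsilon/4})$. Outside this event, $\|\hat f_n-f_1^{(d)}\|_p\ge\Delta_n/2$, and the conclusion follows. □

**Remark 5.1** For $r\ge p>1$, Theorem 5.1 gives the bound $\Psi_{n/\ln n}(\sigma_n)\sim\sigma_n^s$. At this noise level, the price of adaptation is therefore exactly of order $(\ln n)^{s/(2s+2d+2\alpha+1)}$. This includes uniform noise with $L^2$ risk over Sobolev balls.

**Remark 5.2** Corollary 4.1 answers the question in [2, Remark 3.2] about the optimality of the exponent $\mu$, for noises satisfying (3). We have not determined the exact logarithmic factor for critical $p$, nor the exact price of adaptation at other noise levels.
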